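# Inheritance of Indexability by Restless Bandits with Setup Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a finite discounted restless bandit that is PCL-indexable relative to threshold policies keeps its marginal productivity index (MPI) after setup penalties are added. Niño-Mora (2005) announced that PCL-indexability is always inherited under a setup cost. We show that this is false as stated, and that indexability itself can be lost. We then prove inheritance, for every constant setup cost, whenever the work measures of threshold policies are those of an uncontrolled, stochastically monotone Markov chain. In that case we obtain the MPI explicitly. We also settle the question in terms of jump sizes. Suppose that resting raises the state by at most $p$ and that working lowers it by at most $q$. Under a setup cost, all such discrete-time projects remain PCL-indexable iff $p,q\le1$, and all remain indexable iff $pq\le1$. Under setup delays during which the project evolves passively, all remain indexable for nonnegative wages iff $p=0$.

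**Keywords.** restless bandits, setup costs, setup delays, hysteresis, indexability, partial conservation laws

## 1 Introduction

In the *restless bandit problem*, a server is shared among several stochastic projects. Each is a Markov decision process with two actions, work and rest, and may change state under either. The goal is to minimize expected total discounted cost. The problem is PSPACE-hard [1], so one looks for *index policies*, which give priority to the project whose current state has the largest index. The index of Gittins [2] was extended to restless projects by Whittle [3], but exists only for *indexable* projects. Niño-Mora [4,5] gave sufficient conditions for indexability based on *partial conservation laws (PCLs)*.

In many applications, turning to a project incurs a setup cost or delay. The index must then depend on the *augmented state* $(a,i)$, where $a$ is the previous action and $i$ is the current state. If a project has an index without setups, does it have one with them?

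For classic projects, which are frozen while resting, the answer is yes. Index policies are no longer optimal [6], but the index of Asawa and Teneketzis [7] is the Whittle index of the augmented project [8,9]. For restless projects with switching costs, there are linear programming bounds [10] and approximation algorithms for a special class [11]; see the review [12]. Optimality of two-threshold, or *hysteretic*, policies is known in particular models, including M/M/1 queues [13,14] and a controlled Ornstein–Uhlenbeck process [15].

The closest work is Niño-Mora's extended abstract [16]. Its Theorem 3 states, without proof, that PCL-indexability relative to threshold policies implies PCL-indexability relative to hysteretic policies once a setup cost is added. An extension to delays is also announced. Section 4 refutes the theorem as printed. We have not seen the technical report to which [16] refers.

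This paper replaces that statement with the following results.

- If the project has a *monotone companion*, and its index without setups is nondecreasing, then it is PCL-indexable under every constant setup cost, with an explicit MPI (Theorems 2 and 3). The companion condition involves only the dynamics and is tested by one matrix inversion. It holds on a nonempty open set of projects, with no restriction on jump sizes.
- Suppose that the project moves up by at most one step while resting, and down by at most one step while working. Then the PCL hypothesis already supplies a monotone companion. Plain indexability with a strictly increasing index also suffices (Theorem 4).
- We determine exactly which bounds on these two jump sizes guarantee inheritance of PCL-indexability, of indexability, and of indexability under delays (Theorem 5).

For dynamics that do not depend on the action, optimal switching is known to reduce to a problem with two obstacles [17,18]. We borrow that reduction. The new step is a factorization that carries it over to action-dependent dynamics, together with the signs of the marginal workloads. All results concern the existence and form of the index. We make no claim about optimality of the resulting policy for several projects.

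## 2 Indexability and the MPI

### 2.1 Indexable projects

A project has state space $N=\{0,\dots,n\}$. State $0$ is uncontrollable, meaning that the project must rest there. A project with no such state is covered by adjoining an isolated state $0$. We write $[k,m]$ for an interval of states and $\delta f(k)=f(k+1)-f(k)$.

Action $a\in\{0,1\}$ has cost vector $h^a$ and discounted transition matrix $B^a$. In discrete time, $B^a=\beta P^a$ with $0<\beta<1$, and we put $\alpha=1-\beta$. Sections 2 and 3 need only that $\alpha>0$ and that the $B^a$ are nonnegative with row sums below one. They therefore also cover semi-Markov projects with discount rate $\alpha$. The discounted length of a stage is
$$\omega^a=(I-B^a)\mathbf 1/\alpha ,$$
which equals $\mathbf 1$ in discrete time.

In the *$\nu$-wage problem*, the server is paid $\nu$ per unit of discounted working time. Let $f^\emptyset=(I-B^0)^{-1}h^0$ be the cost of resting forever, and put
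$$r=h^0-h^1+(B^0-B^1)f^\emptyset .$$
By telescoping, the cost of any policy is $f^\emptyset$ minus the expected discounted sum of $r$ over its active stages. We may thus maximize reward, with an active stage earning $r-\nu\omega^1$ and a passive stage earning nothing.

The *advantage* at a controllable state is the value of working minus the value of resting, with optimal continuation in both cases. The project is *indexable* if each controllable state has a number, its *MPI* or index, such that for every $\nu$ the advantage has the sign of that number minus $\nu$.

With a setup cost $d>0$, the states are the pairs $(a,i)$, and working at $(0,i)$ costs an additional $d$. The same definitions apply to this augmented project.

### 2.2 PCL-indexability conditions

For $0\le z\le n$, let $S_z=[z+1,n]$, and let $\mathscr F=\{S_0,\dots,S_n\}$. Let $g^z$ and $v^z$ be the discounted work and the discounted sum of $r$ under the policy that works exactly on $S_z$. The *marginal workloads* and *marginal costs* are, on $[1,n]$,
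$$w^z=\omega^1+(B^1-B^0)g^z,\qquad c^z=r+(B^1-B^0)v^z .$$
The project is *PCL$(\mathscr F)$-indexable* if:

(i) $w^z(i)>0$ for all $z$ and all $i\ge1$;

(ii) $\nu^*(i)=c^{i-1}(i)/w^{i-1}(i)$ is nondecreasing on $[1,n]$.

For the augmented project, the *hysteretic policy* $(l,u)$, with $0\le l\le u\le n$, works at $(1,i)$ iff $i>l$, and at $(0,i)$ iff $i>u$. The active sets of these policies form the family $\widehat{\mathscr F}$ of [16].

*PCL$(\widehat{\mathscr F})$-indexability* requires positive marginal workloads for all these policies at all controllable states. It also requires the following *adaptive-greedy algorithm* to record a nondecreasing sequence. Start with all controllable states active. Among the states whose removal leaves a set in the family, remove one with the least ratio of marginal cost to marginal workload, record that ratio, and repeat.

**Theorem 1 (Niño-Mora [4,5]).** *A project that is PCL-indexable relative to $\mathscr F$ or $\widehat{\mathscr F}$ is indexable. Its MPI is given by the recorded ratios, and for each wage some policy in the family is optimal.*

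We record two standard consequences of (i) and (ii). At wage $\nu^*(k)$, the value of policy $S_{k-1}$ also solves the evaluation equations of $S_k$. Hence
$$c^{k-1}-\nu^*(k)w^{k-1}=c^k-\nu^*(k)w^k,$$
and both sides vanish at state $k$. Since $c^n=r$ and $w^n=\omega^1$, telescoping gives
$$r(i)=\nu^*(n)\omega^1(i)-\sum_{z=i}^{n-1}\delta\nu^*(z)\,w^z(i).\tag{1}$$

Next, the advantage is $A_\nu(i)=c^z(i)-\nu w^z(i)$ for $\nu^*(z)\le\nu\le\nu^*(z+1)$, the two extreme intervals being unbounded. It is continuous in $\nu$, decreases strictly from $+\infty$ to $-\infty$, and vanishes at $\nu^*(i)$. With the convention $A_\nu^+(0)=0$, the optimal value $V_\nu$ satisfies
$$(I-B^0)V_\nu=A_\nu^+\ \text{ on }N,\qquad (I-B^1)V_\nu=r-\nu\omega^1+A_\nu^-\ \text{ on }[1,n].\tag{2}$$

## 3 PCL-indexability under setup costs

### 3.1 The companion chain

**Definition 1.** A *companion* of the project is a continuous-time Markov chain $Y$ on $N$ whose generator $Q$ satisfies
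$$Tg^z=\mathbf 1_{S_z}\quad(0\le z<n),\qquad\text{where } T=\alpha I-Q.\tag{3}$$
It is *monotone* if it is stochastically monotone, that is, if
$$\sum_{j>z}Q(k,j)\le\sum_{j>z}Q(k+1,j)\qquad(0\le k,z<n,\ k\ne z).\tag{4}$$

Equation (3) says that the work done under threshold $z$ equals the discounted time that the uncontrolled chain $Y$ spends above $z$, for all $z$ at once. If a companion exists, then $\mathbf 1,g^0,\dots,g^{n-1}$ is a basis, so (3) and $Q\mathbf 1=0$ determine $Q$.

For example, if $B^0=B^1=\beta P$, then $Q=\beta(P-I)$. Suppose that $P$ has positive entries and that its proper tail sums increase strictly with the row. Then the off-diagonal entries of $Q$ are positive and (4) is strict. By continuity, every project with $P^0$ and $P^1$ close enough to $P$ has a monotone companion.

We use three elementary properties of a monotone companion.

- **(T1)** $Tf(i)\ge\alpha f(i)$ if $f$ is maximal at $i$, and $Tf(i)\le\alpha f(i)$ if $f$ is minimal at $i$.
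- **(T2)** If $f$ is nondecreasing and $\delta f(k)=0$, then $\delta(Tf)(k)\le0$.
- **(T3)** For small $\varepsilon>0$, the matrix $I-\varepsilon T$ is nonnegative, has row sums $1-\varepsilon\alpha$, and preserves nondecreasing functions.

The first holds for any generator. The other two follow from (4) by writing $f=f(0)\mathbf 1+\sum_z\delta f(z)\mathbf 1_{S_z}$.

Define a lower triangular operator $L$ and an upper triangular operator $U$ by
$$L\xi(i)=\xi(0)\omega^0(i)+\sum_{z<i}\delta\xi(z)\,w^z(i)\qquad(i\in N),$$
$$U\xi(i)=\xi(n)\omega^1(i)-\sum_{z=i}^{n-1}\delta\xi(z)\,w^z(i)\qquad(i\ge1).$$
Note that $U\mathbf 1=\omega^1$, and that (1) reads $r=U\nu^*$.

**Lemma 1.** *Suppose that the project has a monotone companion.*

(a) *$I-B^0=LT$, and $I-B^1=UT$ on rows $1,\dots,n$.*

(b) *Condition (i) holds.*

(c) *If $\xi\ge0$ is nondecreasing on $N$, then $L\xi(i)$ has the sign of $\xi(i)$. If $\xi\ge0$ is nonincreasing on $[1,n]$, then $U\xi(i)$ has the sign of $\xi(i)$.*

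*Proof.* (a) The evaluation equations for $g^z$ give
$$(I-B^0)g^z(i)=w^z(i)\mathbf 1_{\{i>z\}},\qquad (I-B^1)(\alpha^{-1}-g^z)(i)=w^z(i)\mathbf 1_{\{i\le z\}},$$
the second for $i\ge1$. If $\xi=Tf$, then by (3)
$$f=\frac{\xi(0)}\alpha+\sum_z\delta\xi(z)\,g^z=\frac{\xi(n)}\alpha-\sum_z\delta\xi(z)\,(\alpha^{-1}-g^z).$$
Apply $I-B^0$ to the first expression and $I-B^1$ to the second.

(b) Fix $i\ge1$. Let $k$ minimize $w^k(i)$ over $0\le k<i$, and suppose that $w^k(i)\le0$. For $\xi=T\mathbf 1_{S_k}$, properties (T1) and (T2) give $\xi(0)\le0<\xi(i)$ and $\delta\xi(z)\le0$ for $z\neq k$. Thus
$$0<(I-B^0)\mathbf 1_{S_k}(i)=L\xi(i)\le w^k(i)\,(\xi(i)-\xi(0))\le0,$$
a contradiction.

Similarly, if $i<n$, let $k$ minimize $w^k(i)$ over $i\le k<n$, and suppose that $w^k(i)\le0$. For $\xi=T\mathbf 1_{[0,k]}$ we have $\xi(n)\le0<\xi(i)$ and $\delta\xi(z)\ge0$ for $z\ne k$. This gives the contradiction
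$$0<(I-B^1)\mathbf 1_{[0,k]}(i)=U\xi(i)\le w^k(i)\,(\xi(i)-\xi(n))\le0.$$
Finally, $w^n=\omega^1>0$.

(c) This follows from (b) and the definitions of $L$ and $U$. ∎

### 3.2 Marginal workloads

**Theorem 2.** *If the project has a monotone companion, then every hysteretic policy has positive marginal workload at every controllable augmented state.*

*Proof.* For $l=u$, the marginal workload at $(a,i)$ is $w^l(i)>0$. So let $l<u$, and put $H=[l+1,u]$.

*Step 1: the work measure.* Let $W(i)=\mathbb E_i\int_0^\tau e^{-\alpha t}dt$, where $\tau$ is the exit time of $Y$ from $H$. On $H$ we have $W>0$ and $TW=1$. Off $H$ we have $W=0$ and, by (T1), $TW\le0$. Put
$$g_0=T^{-1}\big((1-TW)\mathbf 1_{S_u}\big),\qquad g_1=g_0+W.$$
Then
$$\begin{aligned}Tg_0&=0\ \text{ on }[0,u],& Tg_0&\ge1\ \text{ on }S_u,\\ Tg_1&\le0\ \text{ on }[0,l],& Tg_1&=1\ \text{ on }S_l.\end{aligned}\tag{5}$$
Lemma 1(a) and triangularity give $g_0=B^0g_0$ on $[0,u]$ and $g_1=\omega^1+B^1g_1$ on $S_l$. Also $g_0=g_1$ off $H$. These are the evaluation equations of policy $(l,u)$, so $g_a(i)$ is its discounted work from $(a,i)$.

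The marginal workload at $(a,i)$ is therefore
$$\widehat w(i)=\omega^1(i)+B^1g_1(i)-B^0g_0(i).$$
On $H$ it equals $W(i)>0$.

*Step 2: a comparison function.* Let $G$ be any function with $\delta G=\min(\delta g_0,\delta g_1)$. Both $g_0-G$ and $g_1-G$ are nondecreasing. We claim that $TG$ is nondecreasing.

Given $k$, choose $a$ with $\delta g_a(k)=\delta G(k)$. If $k<l$ or $k>u$, both choices are available, and we take $a=0$ or $a=1$, respectively. By (T2), $\delta(TG)(k)\ge\delta(Tg_a)(k)$. By (5), $\delta(Tg_0)(k)\ge0$ for $k\le u$, and $\delta(Tg_1)(k)\ge0$ for $k\ge l$. The claim follows.

*Step 3: states $i>u$.* Choose the additive constant in $G$ so that $G=g_0=g_1$ on $S_u$. Then $G\ge g_1\ge g_0$. The function $G-g_0$ is maximal at $0$, where it is at least $W(u)>0$. By (5) and (T1),
$$TG(0)=T(G-g_0)(0)>0.$$
Thus $TG$ is positive and nondecreasing, and Lemma 1 gives
$$\widehat w(i)=g_0(i)-B^0g_0(i)\ge G(i)-B^0G(i)=L(TG)(i)>0.$$

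*Step 4: states $1\le i\le l$.* Now choose the constant so that $G=g_0=g_1$ on $[0,l]$. Then $G\le g_0\le g_1$. The function $g_1-G$ is maximal at $n$, where it is at least $W(u)>0$. Hence
$$1-TG(n)=T(g_1-G)(n)>0.$$
Thus $1-TG$ is positive and nonincreasing, and
$$\widehat w(i)=\omega^1(i)+B^1g_1(i)-g_1(i)\ge\omega^1(i)-(I-B^1)G(i)=U(1-TG)(i)>0.\qquad∎$$

### 3.3 The main result

For $1\le k\le i\le m\le n$, let $\tau$ be the exit time of $Y$ from $[k,m]$, and define
$$R_a(i;k,m)=\frac{\mathbb E_i\int_0^\tau e^{-\alpha t}\nu^*(Y_t)\,dt+d\,\mathbb E_i\big[e^{-\alpha\tau};\,\tau<\infty,\ Y_\tau>m\big]-(1-a)d}{\mathbb E_i\int_0^\tau e^{-\alpha t}\,dt}.$$

**Theorem 3.** *Suppose that the project has a monotone companion and that $\nu^*$ is nondecreasing. Then, for every setup cost $d>0$, the augmented project is PCL$(\widehat{\mathscr F})$-indexable. Its MPI is*
$$\widehat\nu(1,i)=\min_{i\le m\le n}R_1(i;i,m),\qquad \widehat\nu(0,i)=\max_{1\le k\le i}R_0(i;k,i).\tag{6}$$
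*Both indices are nondecreasing in $i$, and*
$$\widehat\nu(0,i)+\alpha d\le\nu^*(i)\le\widehat\nu(1,i).\tag{7}$$

*Proof.* *Step 1: a problem with two obstacles.* Fix $\varepsilon$ as in (T3). Given $\nu$, consider the system $D(0)=0$ and
$$D=\min(d,\Phi^+),\qquad \Phi=(I-\varepsilon T)D+\varepsilon(\nu^*-\nu)\qquad\text{on }[1,n].\tag{8}$$
By (T3), this is a fixed-point equation for an order-preserving contraction in the maximum norm. The contraction maps nondecreasing functions to nondecreasing functions. So the unique solution $D$ is nondecreasing in the state, and is continuous and nonincreasing in $\nu$.

Consequently $\Phi(i)$ is nondecreasing in $i$. As a function of $\nu$, it is continuous and decreases strictly from $+\infty$ to $-\infty$. Define $\widehat\nu(a,i)$ as the wage at which $\Phi(i)=(1-a)d$. Then $\widehat\nu(a,\cdot)$ is nondecreasing, and $\widehat\nu(0,i)<\widehat\nu(1,i)$.

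Put $\eta=\nu^*-\nu-TD$ on $[1,n]$. By (8), $\varepsilon\eta=\Phi-\min(d,\Phi^+)$, which is a nondecreasing function of $\Phi$. Hence $\eta$ is nondecreasing in the state.

*Step 2: the Bellman equations.* Set $\eta^+(0)=0$, and let
$$v_0=T^{-1}\eta^+,\qquad v_1=v_0+D.$$
By Lemma 1(a) and (1),
$$x:=(I-B^0)v_0=L\eta^+,$$
$$y:=(I-B^1)v_1-r+\nu\omega^1=U(Tv_1-\nu^*+\nu)=U\eta^-.$$
By Lemma 1(c), $x$ has the sign of $\eta^+$ and $y$ has the sign of $\eta^-$.

With continuation values $(v_0,v_1)$, resting at $(a,i)$ yields $v_0(i)-x(i)$, and working yields $v_1(i)-y(i)-(1-a)d$. At a state $i\ge1$ there are three cases:

- if $\Phi<0$, then $D=x=0<y$;
- if $0\le\Phi\le d$, then $D=\Phi$ and $x=y=0$;
- if $\Phi>d$, then $D=d$ and $y=0<x$.

In each case the better action yields exactly $v_a(i)$, and the value of working minus that of resting has the sign of $\Phi(i)-(1-a)d$. At state $0$ we have $x(0)=D(0)=0$, so resting yields $v_a(0)$.

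Thus $(v_0,v_1)$ solves the Bellman equations, and the augmented project is indexable with MPI $\widehat\nu$.

*Step 3: the PCL conditions.* Marginal workloads are positive by Theorem 2. We show by induction that the adaptive-greedy algorithm removes states in nondecreasing order of $\widehat\nu$ and records their indices.

Let $(l,u)$ be the current policy, and let $\lambda$ be the least index of an active state. States already removed have index at most $\lambda$, so $(l,u)$ is optimal at wage $\lambda$. At an active state $s$, marginal cost minus $\lambda$ times marginal workload therefore has the sign of $\widehat\nu(s)-\lambda$. So the ratio at $s$ is at least $\lambda$, with equality iff $\widehat\nu(s)=\lambda$.

It remains to find a removable state of index $\lambda$. If $l=u$, the state $(0,u+1)$ is one. If $l<u$, the least index is attained at $(1,l+1)$ or, when $u<n$, at $(0,u+1)$, and these states are removable. This completes the induction.

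*Step 4: the formulas.* Dynkin's formula for $Y$ gives
$$D(i)=\mathbb E_i\int_0^\tau e^{-\alpha t}(\nu^*-\nu-\eta)(Y_t)\,dt+\mathbb E_i\big[e^{-\alpha\tau}D(Y_\tau);\tau<\infty\big].\tag{9}$$

At $\nu=\widehat\nu(1,i)$, we have $D=0$ on $[0,i]$ and $\eta\ge0$ on $[i,n]$. Since $D\le d$, equation (9) yields $\nu\le R_1(i;i,m)$. Equality holds when $m$ is the largest state with $\Phi(m)\le d$.

At $\nu=\widehat\nu(0,i)$, we have $D=d$ on $[i,n]$ and $\eta\le0$ on $[1,i]$. Since $D\ge0$, equation (9) yields $\nu\ge R_0(i;k,i)$. Equality holds when $k$ is the smallest controllable state with $\Phi(k)\ge0$. This proves (6).

At both wages $\eta(i)=0$, that is, $\nu=\nu^*(i)-TD(i)$. In the first case $D$ attains its minimum $0$ at $i$, and in the second it attains its maximum $d$ there. Now (T1) gives (7). ∎

### 3.4 Skip-free projects

Call a project *skip-free* if $B^0(i,j)=0$ for $j>i+1$ and $B^1(i,j)=0$ for $j<i-1$. Passive downward jumps and active upward jumps are unrestricted. This class contains all birth–death projects. It also contains the finite-buffer M/G/1 queue, observed at arrivals while the server rests and at service completions while it works.

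**Theorem 4.** *A skip-free project has a monotone companion iff $w^{i-1}(i)>0$ for $1\le i\le n$. In particular, the conclusions of Theorems 2 and 3 hold for a skip-free project if, without setups, it is PCL$(\mathscr F)$-indexable or it is indexable with a strictly increasing index.*

*Proof.* Necessity is Lemma 1(b). For sufficiency we construct a birth–death companion.

Let $s_i$ be the expected discount factor at the first passage from $i$ to $i+1$ while resting. Let $t_i$ be the same for passage from $i$ to $i-1$ while working. These numbers lie in $[0,1)$. Put $s_{-1}=s_n=t_0=t_{n+1}=0$. For $0\le z<n$, the function $\gamma=\alpha g^z$ satisfies
$$\gamma(j)=s_j\gamma(j+1)\quad(j\le z),\qquad 1-\gamma(j)=t_j\big(1-\gamma(j-1)\big)\quad(j>z).\tag{10}$$
Solving these equations at $j=z,z+1$, and using $g^n=0$, we obtain for $1\le i\le n$
$$\alpha\big(g^{i-1}(i)-g^i(i)\big)=\frac{1-t_i}{1-s_{i-1}t_i}-\frac{s_i(1-t_{i+1})}{1-s_it_{i+1}}=\frac{\Delta_i}{(1-s_{i-1}t_i)(1-s_it_{i+1})},$$
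where
$$\Delta_i=(1-s_i)(1-t_i)-s_it_i(1-s_{i-1})(1-t_{i+1}).$$
The difference $g^{i-1}(i)-g^i(i)$ equals $w^{i-1}(i)$ times the discounted number of visits to $i$ under $S_i$, starting from $i$. Hence $\Delta_i>0$. Also $\Delta_0=1-s_0>0$.

Let $Q$ have birth and death rates
$$b_i=\frac{\alpha s_i(1-s_{i-1}t_i)}{\Delta_i},\qquad \mu_i=\frac{\alpha t_i(1-s_it_{i+1})}{\Delta_i}.$$
They are nonnegative, and $b_n=\mu_0=0$. Substitution shows that
$$(\alpha+b_i+\mu_i)s_i=b_i+\mu_is_{i-1}s_i,\qquad(\alpha+b_i+\mu_i)t_i=\mu_i+b_it_it_{i+1}.$$
With (10), these identities give $T\gamma=0$ on $[0,z]$ and $T(1-\gamma)=0$ on $S_z$, which is (3). The function $Q\mathbf 1_{S_z}$ equals $b_z$ at $z$, equals $-\mu_{z+1}$ at $z+1$, and vanishes elsewhere. So (4) holds.

The assertion for PCL$(\mathscr F)$-indexable projects is now immediate. Suppose instead that the project is indexable with indices $\lambda_1<\dots<\lambda_n$, and put $\lambda_0=-\infty$. For $\lambda_{i-1}<\nu\le\lambda_i$, policy $S_{i-1}$ is optimal, so the advantage at $i$ is $c^{i-1}(i)-\nu w^{i-1}(i)$. It is positive for $\nu<\lambda_i$ and zero at $\lambda_i$. Thus $w^{i-1}(i)>0$ and $\nu^*(i)=\lambda_i$. ∎

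## 4 The exact range of inheritance

From now on time is discrete. For integers $p,q\ge0$, let $\mathscr C(p,q)$ be the class of PCL$(\mathscr F)$-indexable projects, with any $n$ and $\beta$, such that
$$P^0(i,j)=0\ \text{ for } j>i+p,\qquad P^1(i,j)=0\ \text{ for } j<i-q .$$

We model *setup delays* as follows. Choosing to work at $(0,i)$, $i\ge1$, costs $d>0$ and starts a setup of $\theta\ge0$ periods. Successive delays are finite, identically distributed, and independent of everything else. During a setup the wage is paid, while the project moves and incurs costs as if resting. The next decision is taken at $(1,j)$, where $j$ is the state reached.

The case $\theta\equiv0$ is the setup cost model with one added option, to set up and then rest. This option is strictly worse than resting, so it does not affect the signs of the advantages. With delays we ask for indexability only for wages $\nu\ge0$, since a negative wage can make a setup profitable in itself.

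**Theorem 5.**

(a) *All projects in $\mathscr C(p,q)$ are PCL$(\widehat{\mathscr F})$-indexable under every setup cost iff $p\le1$ and $q\le1$.*

(b) *All are indexable under every setup cost iff $pq\le1$.*

(c) *All are indexable for $\nu\ge0$ under every setup cost and delay distribution iff $p=0$.*

### 4.1 Proof of sufficiency

Theorem 4 covers $p,q\le1$. It remains to treat $p=0$, with or without delays, and $q=0$, without delays. Write $v_a(i)$ for the optimal value at $(a,i)$.

*The case $p=0$.* Put
$$K=\mathbb E\big[(B^0)^\theta\big],\qquad\kappa=\mathbb E\big[\beta^\theta\big],\qquad d_\nu=d+\nu(1-\kappa)/\alpha .$$
We take $\nu\ge0$ if $\kappa<1$, and any real $\nu$ if $\kappa=1$. Replacing setup periods by rest shows that $0\le v_a\le V_\nu$. A threshold policy never resumes work after resting, so $v_1=V_\nu$.

The advantage at $(1,i)$ is therefore at least $A_\nu(i)$. It equals $A_\nu(i)$ when $\nu\ge\nu^*(i)$, because then $V_\nu=v_0=0$ on $[0,i]$. So $(1,i)$ has index $\nu^*(i)$.

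A setup has value $\Psi=KV_\nu-d_\nu$. Let $Z=B^0v_0-\Psi$, so that $-Z(i)$ is the advantage at $(0,i)$. State $0$ is absorbing and $Z(0)=d_\nu>0$. Hence $v_0=\Psi+Z^+$ on all of $N$. Since $K$ commutes with $B^0$, equation (2) gives
$$Z=B^0Z^++\alpha d+\nu(1-\kappa)-KA_\nu^+.\tag{11}$$
The right side is an order-preserving contraction in $Z$, and is continuous and nondecreasing in $\nu$. So $Z$ is continuous and nondecreasing in $\nu$.

If $\kappa<1$, then (11) shows that $Z(i)$ increases strictly to $+\infty$. Its zero is the index. If it has no zero for $\nu\ge0$, any negative number serves as the index.

If $\kappa=1$, then $K=I$. At a zero of $Z(i)$, equation (11) forces $A_\nu(i)\ge\alpha d>0$, so $Z(i)$ is strictly increasing nearby. Equation (11) also gives $Z\le d$, and hence
$$\alpha d-A_\nu^+(i)\le Z(i)\le d-A_\nu^+(i).$$
So $Z(i)$ takes both signs and has exactly one zero, which is the index.

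*The case $q=0$.* Put $\lambda=\nu+\alpha d$. For an action sequence with $a_{-1}=a$,
$$\sum_{t\ge0}\beta^t(a_t-a_{t-1})^+\ge\sum_{t\ge0}\beta^t(a_t-a_{t-1})=\alpha\sum_{t\ge0}\beta^ta_t-a,$$
with equality if work is never interrupted. Hence $v_a\le V_\lambda+ad$. A threshold policy never stops working once it has started. So $v_0=V_\lambda$ everywhere, and $v_1=V_\lambda+d$ on $\{j:\nu^*(j)\ge\lambda\}$.

The advantage at $(0,i)$ is therefore at most $A_\lambda(i)$, with equality when $\nu^*(i)\ge\lambda$. So $(0,i)$ has index $\nu^*(i)-\alpha d$.

On $[1,n]$, let $Z=r-\nu+B^1v_1-v_0$. Then $Z(i)$ is the minimum of $d$ and the advantage at $(1,i)$, and $v_1=v_0+Z^+$. Working never leads to state $0$, so (2) gives
$$Z=B^1Z^++\alpha d-A_\lambda^-.$$
This has the form of (11) with $\kappa=1$ and with the direction of $\nu$ reversed. The same argument shows that $Z(i)$ is nonincreasing, takes both signs, and has exactly one zero. ∎

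### 4.2 Proof of necessity

The classes grow with $p$ and $q$. It thus suffices to give counterexamples with $(p,q)=(0,2)$ and $(2,0)$ for (a), with $(2,1)$ and $(1,2)$ for (b), and with $(1,0)$ for (c). State $0$ is absorbing in all of them.

Condition (i) is automatic when either action freezes the project. If $P^0=I$, then $w^z=\alpha g^z>0$ on $S_z$, and $w^z\ge1$ off it. If $P^1=I$, then $w^z\ge1$ on $S_z$, and $w^z=1-\alpha g^z>0$ off it.

**Example 1 (hysteretic policies are not optimal).** Fix any $\beta$ and $d>1/\beta$.

First let $n=2$, $P^0=I$ and $r=(1,2)$, with active moves $1\to1$ and $2\to0$. Then $\nu^*=(1,2)$, so the project is in $\mathscr C(0,2)$. For $2-d<\nu<1-\alpha d$, working forever from $(0,1)$ yields $(1-\nu)/\alpha-d>0$, while working at $(0,2)$ yields $2-\nu-d<0$. So only work is optimal at $(0,1)$, and only rest at $(0,2)$.

Next let $n=3$, $P^1=I$ and $r=(\beta d,1,d)$. Resting moves $1$ to $3$ and fixes the other states. Then $\nu^*=(0,1,d)$, so the project is in $\mathscr C(2,0)$. For $1<\nu<\beta d$, only rest is optimal at $(1,2)$. At $(1,1)$, working forever yields $(\beta d-\nu)/\alpha>0$, while resting yields $\beta$ times that amount. So only work is optimal there.

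In both projects no hysteretic policy is optimal at the given wages. By Theorem 1, neither is PCL$(\widehat{\mathscr F})$-indexable.

**Example 2 (a setup cost destroys indexability).** Fix any $\beta>1/2$ and $\sigma=\pm1$, and let $n=4$. Put $(j,k)=(2,3)$ if $\sigma=-1$, and $(j,k)=(3,2)$ if $\sigma=1$. States $1$, $k$ and $4$ move to $k$ under both actions. State $j$ moves to $1$ under work and to $4$ under rest. Let
$$r(1)=-1/\alpha,\qquad r(k)=0,\qquad r(4)=1/\alpha,\qquad r(j)=\beta/\alpha+\sigma/2 .$$
For *every* active set, the marginal workload is $1$ at states $1,k,4$ and is at least $\alpha$ at $j$. We have $\nu^*=r$ at $1,k,4$, and $\nu^*(j)=\sigma/(2\alpha)$, so $\nu^*$ is strictly increasing. The project is in $\mathscr C(2,1)$ if $\sigma=-1$, and in $\mathscr C(1,2)$ if $\sigma=1$.

Take $d=1$ and $-\alpha\le\nu\le0$. Then
$$v_0(k)=0,\qquad v_1(k)=-\nu/\alpha,\qquad v_1(1)=0,\qquad v_0(4)=(1-\nu)/\alpha-1.$$
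For $a=(1-\sigma)/2$, the advantage at $(a,j)$ is
$$r(j)-\nu-(1-a)+\beta v_1(1)-\beta v_0(4)=(2\beta-1)\Big(\frac12+\frac\nu\alpha\Big).$$
It is negative at $\nu=-\alpha$ and positive at $\nu=0$. So the augmented project is not indexable. Adding a constant to $r$ moves this reversal to positive wages.

Moreover, the hysteretic policy $(k-1,k)$ has marginal workload $1-\beta/\alpha<0$ at $j$. Thus Theorem 2 of [16] also fails, if its unspecified work regularity conditions are read as condition (i).

**Example 3 (a setup delay destroys indexability).** Let $n=3$, $\beta=4/5$, $P^1=I$ and $r=(0,4,9)$. Resting moves $1$ to $2$ and $2$ to $0$. At state $3$, a resting project stays with probability $1/4$ and otherwise moves to $1$. Then $\nu^*=(-16,4,9)$, so the project is in $\mathscr C(1,0)$.

Take $d=1$, $\theta\equiv1$ and $0\le\nu\le3$. Then
$$v_1(3)=5(9-\nu),\qquad v_1(2)=5(4-\nu),\qquad v_0(2)=v_1(1)=0,\qquad v_0(1)=15-5\nu .$$
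At $(0,3)$, setting up yields $8-2\nu$, while resting until state $3$ is left yields $\tfrac34(15-5\nu)$. These values are $6$ and $7.5$ at $\nu=1$, and $2$ and $0$ at $\nu=3$. So only rest is optimal at the lower wage, and only work at the higher one.

This completes the proof of Theorem 5. ∎
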